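# Directional differentiability of the optimal value in quadratic optimal transport: a threshold in dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum of an indefinite quadratic functional over the couplings of two compactly supported probability measures. We prove a min–max formula for its directional derivative under a Sard-type condition on the Lagrange multipliers. For twice continuously differentiable data, the condition holds whenever one marginal lives in the plane. In $R^3$ we construct a Gromov–Wasserstein problem with a unique solution whose value has no derivative in a certain direction. Hence the squared Euclidean Gromov–Wasserstein distance is directionally differentiable, under linear perturbations of the marginals, at all pairs of compactly supported measures on $R^m$ and $R^{m'}$ if and only if $\min\{m,m'\}\le 2$.

*Mathematics Subject Classification.* 90C31, 90C20, 49Q22.

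*Key words and phrases.* Indefinite quadratic programming, optimal value function, directional derivative, Gromov–Wasserstein distance, Sard's theorem.

## 1. Introduction

The directional derivative of the value of a regular convex program is a minimum over solutions of a maximum over Lagrange multipliers. Since the work of Gauvin and Tolle [6] it has been known that, without convexity, this expression is in general only an upper bound. The usual ways to recover equality are uniqueness of multipliers, a constant rank condition [7], or a second-order sufficient condition; see [1, 4]. For indefinite quadratic programming (QP), Tam [15] proved the formula under regularity assumptions and a condition (G) on the quadratic term. His result allows both nonisolated solutions and nonunique multipliers.

We ask what happens in an indefinite QP problem with a continuum of variables and constraints. Let $X,Y$ be compact metric spaces and $\mu,\nu$ probability measures on them. Let $\Pi(\mu,\nu)$ be the set of probability measures on $X\times Y$ with marginals $\mu,\nu$. Given $c\in C(X\times Y)$ and a symmetric kernel $D\in C((X\times Y)^2)$, consider the problem

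$$
\begin{cases}\displaystyle \min\ f(\pi,c,D):=\int c\,d\pi+\frac12\iint D(z,z')\,d\pi(z)\,d\pi(z')\\ \pi\in\Pi(\mu,\nu).\end{cases}\tag{1}
$$

Its parameter is $\omega=(D,c,\mu,\nu)$. We write $\varphi(\omega)$ for the optimal value and $Sol(\omega)$ for the solution set, which is nonempty by weak compactness. No sign condition is imposed on $D$. The main example is the squared Euclidean Gromov–Wasserstein distance [9, 17] between compactly supported measures on $R^m$ and $R^{m'}$:

$$
GW(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\iint\big(|x-x'|^2-|y-y'|^2\big)^2\,d\pi(x,y)\,d\pi(x',y').\tag{2}
$$

Rioux, Goldfeld and Kato [11] studied the first-order behavior of (2) when at least one marginal is finitely supported, and under entropic regularization. Rioux, Marks, Passeggeri and Goldfeld [12, Proposition 14] obtained the directional derivative for finitely supported marginals and general distortion kernels. As far as we know, existence of the derivative for arbitrary marginals has not been decided.

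We show that the answer depends on the dimension. Throughout, marginals are perturbed linearly, as $\mu+t\mu^0$ and $\nu+t\nu^0$.

- The min–max formula holds for (1) if, at each solution, the difference of any two multipliers maps the support of $\mu$ to a Lebesgue null set (Theorem 4.1).
- For data of class $C^2$ in $x$, this condition holds for every compactly supported $\mu$ on $R^2$, whatever $Y$ and $\nu$ are. In higher dimensions it holds when the support is covered by countably many $C^2$ surfaces and rectifiably connected subsets (Theorem 3.1).
- On $R^3\times R^3$ the directional derivative of (2) can fail to exist, even when the optimal coupling is unique (Theorem 5.1).

We denote by $|\cdot|$ the Euclidean norm of vectors and the Frobenius norm of matrices, and by $\langle\cdot,\cdot\rangle$ the associated scalar product. The symbol $\|\cdot\|$ stands for the supremum norm of a function or the total variation norm of a measure.

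Section 2 contains the lemmas. Section 3 introduces condition (S) and verifies it in the cases above. The formula is proved in Section 4, where it is also compared with condition (G). Section 5 gives the counterexample.

## 2. Lemmas

A direction $\omega^0=(D^0,c^0,\mu^0,\nu^0)$ is *admissible* at $\omega$ if $c^0,D^0$ are continuous, $D^0$ is symmetric, and $\mu_t=\mu+t\mu^0$, $\nu_t=\nu+t\nu^0$ are probability measures for all small $t\ge0$. For example, one may take $\mu^0=\mu'-\mu$ and $\nu^0=\nu'-\nu$ with arbitrary probability measures $\mu',\nu'$. Let $\varphi^+(\omega;\omega^0)$ and $\varphi^-(\omega;\omega^0)$ be the upper and lower limits of

$$\frac{\varphi(\omega+t\omega^0)-\varphi(\omega)}{t}$$

as $t\downarrow0$. When they agree, we write $\varphi'(\omega;\omega^0)$.

For $g\in C(X\times Y)$ put

$$V(g;\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int g\,d\pi.$$

A pair $(u,v)\in C(X)\times C(Y)$ is *feasible for $g$* if $u(x)+v(y)\le g(x,y)$ everywhere. Let $\Lambda(g;\mu,\nu)$ be the set of feasible pairs with $\int u\,d\mu+\int v\,d\nu=V(g;\mu,\nu)$. By Kantorovich duality [13, Chapter 1], this set contains a *normalized* pair, that is, one satisfying

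$$u(x)=\min_y\,[g(x,y)-v(y)],\qquad v(y)=\min_x\,[g(x,y)-u(x)],\qquad \max u=0.$$

If $\pi\in Sol(\omega)$, first-order optimality shows that $\pi$ solves the linear transport problem with cost

$$g_\pi(z)=c(z)+\int D(z,z')\,d\pi(z').$$

The Lagrange multiplier set of $\pi$ is $\Lambda(\pi,\omega):=\Lambda(g_\pi;\mu,\nu)$. Each multiplier satisfies $u(x)+v(y)=g_\pi(x,y)$ on $\operatorname{supp}\pi$. The projections of $\operatorname{supp}\pi$ are $\operatorname{supp}\mu$ and $\operatorname{supp}\nu$. For a given direction we write

$$L(u,v)=\int u\,d\mu^0+\int v\,d\nu^0.$$

**Lemma 2.1.** *For $\pi\in\Pi(\mu,\nu)$ and probability measures $\mu',\nu'$, there is $\pi'\in\Pi(\mu',\nu')$ with $\|\pi-\pi'\|\le\|\mu-\mu'\|+\|\nu-\nu'\|$. Consequently,*

$$|V(g;\mu,\nu)-V(g;\mu',\nu')|\le\|g\|\,\big(\|\mu-\mu'\|+\|\nu-\nu'\|\big),$$

*and for admissible $\omega^0$ the function $t\mapsto\varphi(\omega+t\omega^0)$ is Lipschitz on some interval $[0,t_0]$.*

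*Proof.* Let $(x,y)$ have law $\pi$. Gluing maximal couplings to $\pi$ gives $x',y'$ with laws $\mu',\nu'$ such that the events $x\ne x'$ and $y\neq y'$ have probabilities $\|\mu-\mu'\|/2$ and $\|\nu-\nu'\|/2$. Take for $\pi'$ the law of $(x',y')$. The other assertions follow because the objectives are Lipschitz in total variation. □

**Lemma 2.2.** *Let $g_k\to g$, $\mu_k\to\mu$ and $\nu_k\to\nu$ in norm. Every sequence of normalized pairs $(u_k,v_k)\in\Lambda(g_k;\mu_k,\nu_k)$ has a subsequence converging uniformly to a normalized pair in $\Lambda(g;\mu,\nu)$.*

*Proof.* The functions $u_k,v_k$ inherit the modulus of continuity of $g_k$ and are bounded by $2\|g_k\|$. Apply the Arzelà–Ascoli theorem. Normalization passes to the limit, and so does optimality, by Lemma 2.1. □

**Lemma 2.3.** *Let $\pi\in Sol(\omega)$ and let $\omega^0$ be admissible. Then $L$ attains its maximum over $\Lambda(\pi,\omega)$ at a normalized pair, and*

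$$\varphi^+(\omega;\omega^0)\le f(\pi,c^0,D^0)+\max_{\Lambda(\pi,\omega)}L.$$

*Proof.* Put $g=g_\pi$ and, for small $s>0$,

$$q(s)=\frac{V(g;\mu_s,\nu_s)-V(g;\mu,\nu)}{s}.$$

Choose normalized $(u_s,v_s)\in\Lambda(g;\mu_s,\nu_s)$. Weak duality gives

$$L(u,v)\le q(s)\le L(u_s,v_s)\qquad\text{for all }(u,v)\in\Lambda(\pi,\omega).$$

By Lemma 2.2, along some sequence $s_k\downarrow0$ these pairs converge to a normalized element of $\Lambda(\pi,\omega)$. This element maximizes $L$, and $q(s_k)$ tends to the maximum.

Let $\gamma_s$ attain $V(g;\mu_s,\nu_s)$. For $0\le t\le s$, the measure $\pi+(t/s)(\gamma_s-\pi)$ belongs to $\Pi(\mu_t,\nu_t)$. Substituting it in the objective, with $s$ fixed, we obtain

$$\varphi(\omega+t\omega^0)\le\varphi(\omega)+t\,[f(\pi,c^0,D^0)+q(s)]+O(t^2).$$

Let $t\downarrow0$, and then $s=s_k\downarrow0$. □

The next lemma is the main step toward the formula. It compares a limit of perturbed multipliers with another multiplier.

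**Lemma 2.4.** *Let $\pi\in Sol(\omega)$ and let $\omega^0$ be admissible. Suppose that $t_k\downarrow0$, that $g_k\to g_\pi$ uniformly, and that $(u_k,v_k)\in\Lambda(g_k;\mu_{t_k},\nu_{t_k})$ converge uniformly to $(u^*,v^*)\in\Lambda(\pi,\omega)$. If $(u,v)\in\Lambda(\pi,\omega)$ and $(u-u^*)(\operatorname{supp}\mu)$ is Lebesgue null, then*

$$L(u,v)\le L(u^*,v^*).$$

*Proof.* Put $w=u-u^*$ and $\tilde w=v^*-v$, and define

$$r(x,y)=g_\pi(x,y)-u^*(x)-v^*(y),\qquad r_k(x,y)=g_k(x,y)-u_k(x)-v_k(y).$$

Then $r_k\ge0$, $\beta_k:=\|r_k-r\|\to0$, and

$$r(x,y)\ge\max\{0,\ w(x)-\tilde w(y)\}.\tag{3}$$

On $\operatorname{supp}\pi$ we have $w(x)=\tilde w(y)$. Thus $N:=w(\operatorname{supp}\mu)=\tilde w(\operatorname{supp}\nu)$ is a compact null set.

Fix $\varepsilon\in(0,1)$. Choose $\delta>0$ such that the $\delta$-neighborhood $N_\delta$ of $N$ has measure less than $\varepsilon$. Set

$$s(\alpha)=(1-\varepsilon)\int_0^\alpha \mathbf 1_{R\setminus N_\delta},\qquad p=s\circ w,\qquad q=-s\circ\tilde w.$$

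We have $|s(\alpha)-\alpha|\le\varepsilon(|\alpha|+1)$. Integration against $\pi$ gives

$$\int p\,d\mu+\int q\,d\nu=0.\tag{4}$$

By (3), $p(x)+q(y)\le r(x,y)\le r_k(x,y)+\beta_k$ everywhere.

Suppose that $y\in\operatorname{supp}\nu$ and $p(x)+q(y)>0$. Since $s$ is nondecreasing, and constant within distance $\delta$ of $\tilde w(y)$, we have $w(x)-\tilde w(y)\ge\delta$. Hence

$$p(x)+q(y)\le(1-\varepsilon)\big(w(x)-\tilde w(y)\big)\le r(x,y)-\varepsilon\delta.$$

Therefore $p(x)+q(y)\le r_k(x,y)$ on all of $X\times\operatorname{supp}\nu$ as soon as $\beta_k\le\varepsilon\delta$. For such $k$, the continuous function

$$q_k(y)=\min\Big\{q(y),\ \min_x\,[r_k(x,y)-p(x)]\Big\}$$

equals $q$ on $\operatorname{supp}\nu$ and satisfies $\|q_k-q\|\le\beta_k$. The pair $(u_k+p,v_k+q_k)$ is feasible for $g_k$. Optimality of $(u_k,v_k)$ and (4) yield

$$0\ge\int p\,d\mu_{t_k}+\int q_k\,d\nu_{t_k}=t_kL(p,q_k).$$

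Divide by $t_k$, let $k\to\infty$, and then let $\varepsilon\downarrow0$. We obtain $L(w,-\tilde w)\le0$, as required. □

The last lemma is needed only in Section 5. It concerns a three-dimensional version of Whitney's arc [16], chosen so that its signed area increases by the same amount at each generation.

Let $Q=[0,1]^3$, $a=(0,0,0)$, $b=(1,1,1)$ and $r=8^{-1/2}$. Let $\sigma_1,\dots,\sigma_8$ be the maps $x\mapsto rx+\text{const}$ taking $Q$ onto its eight corner cubes $Q_i$ of side $r$. Number them so that $\sigma_1(a)=a$ and $\sigma_8(b)=b$. The cubes $Q_i$ are disjoint.

For $1\le i\le7$, join $\sigma_i(b)$ to $\sigma_{i+1}(a)$ by a simple polygonal arc $P_i$, called a *link*. Choose the links pairwise disjoint and, apart from their endpoints, inside the domain $\operatorname{int}Q\setminus\bigcup_iQ_i$. This is possible because each endpoint is accessible from that domain by a segment, and finitely many segments cannot disconnect a domain in $R^3$.

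Let $\Gamma_0=[a,b]$, and let $\Gamma_{n+1}$ be the concatenation of

$$\sigma_1\Gamma_n,\ P_1,\ \sigma_2\Gamma_n,\ \dots,\ P_7,\ \sigma_8\Gamma_n.$$

Each $\Gamma_n$ is a simple polygonal arc from $a$ to $b$. It consists of scaled links and $8^n$ scaled copies of the diagonal $\Gamma_0$. Removing the relative interiors of these diagonals leaves a set $E_n$, and $E_n\subset E_{n+1}$. For $x,y\in E_n$ define the matrix

$$I_n(x,y)=\int_x^y(\zeta-x)\,d\zeta^T,$$

where the oriented integral is taken along $\Gamma_n$. Put $B=I_1(a,b)-I_0(a,b)$. The entry $B_{12}$ is the signed area of a projected closed polygon. After inserting a small triangular detour in one link, if necessary, we have

$$B_{12}\ne0.$$

A *chain* is a finite sequence $x_0,\dots,x_N$, and its *energy* is $\sum_i|x_{i+1}-x_i|^2$. Let $\ell$ be the infimum of the energies of chains from $a$ to $b$ in $\bigcup_nE_n$.

**Lemma 2.5.** (a) *There is $C_1\ge1$ such that*

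$$|I_n(x,y)|\le C_1n\,|x-y|^2\qquad(n\ge1,\ x,y\in E_n).$$

(b) *For every $\eta>0$ there is $C_\eta$ such that, for all large $n$, some chain in $E_n$ from $a$ to $b$ has energy at most $\ell+\eta$ and satisfies*

$$\Big|\sum_ix_i(x_{i+1}-x_i)^T-nB\Big|\le C_\eta.$$

*Proof.* We use scaling and Chen's identity for iterated integrals (cf. [8]), both immediate from the definition:

$$I_{n+1}(\sigma_ix,\sigma_iy)=r^2I_n(x,y),\tag{5}$$

$$I_n(x,y)=I_n(x,z)+I_n(z,y)+(z-x)(y-z)^T.\tag{6}$$

The arc $\Gamma_{n+1}$ arises from $\Gamma_1$ by replacing eight diagonals with copies of $\Gamma_n$. Each replacement changes the integral by $r^2[I_n(a,b)-I_0(a,b)]$. Since $8r^2=1$,

$$I_n(a,b)=I_0(a,b)+nB.\tag{7}$$

(a) Constants $C$ below do not depend on $n$. Put $K_n=\sup_{x,y\in E_n}|I_n(x,y)|$. A subarc of $\Gamma_{n+1}$ consists of at most two partial copies of $\Gamma_n$, at most eight complete copies, and at most seven pieces of links. By (5)–(7),

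$$K_{n+1}\le2r^2K_n+C(n+1).$$

As $2r^2=1/4$, it follows that $K_n\le C(n+1)$.

Next let $x\in E_n\setminus\{a\}$. Write $x=\sigma_1^j(x')$ with $x'\in E_{n-j}$ and $j\le n$ maximal. Either $x'\notin Q_1$ or $x'=b$, so $|x-a|\ge r^{j+1}$. By (5),

$$|I_n(a,x)|,\ |I_n(x,a)|\le r^{2j}K_{n-j}\le C(n+1)|x-a|^2.\tag{8}$$

The same argument applies at $b$.

Now take arbitrary $x,y\in E_n$. By repeated use of (5), we may assume that $n=0$, which is trivial, or that $x,y$ do not lie in a common cube $Q_i$. There are three cases.

- They lie on one link. The length of the subarc between them is at most $C|x-y|$, so $|I_n(x,y)|\le C|x-y|^2$.
- They lie in disjoint members of the family of cubes $Q_i$ and links $P_i$. Then $|x-y|$ is bounded below, and the bound on $K_n$ applies.
- One lies in a cube and the other on a link meeting it at a point $z$. These polyhedral sets meet only at $z$, so $|x-z|+|z-y|\le C|x-y|$. Apply (6), using the first case for the link and (5), (8) for the cube.

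In each case $|I_n(x,y)|\le C(n+1)|x-y|^2$, which proves (a).

(b) Choose a chain from $a$ to $b$ of energy less than $\ell+\eta/2$. It lies in some $E_j$. For $n\ge j$, replace each diagonal of $\Gamma_{n-j}$ by the corresponding copy of this chain. Since $8r^2=1$, the copies have total energy less than $\ell+\eta/2$. Subdivide the segments of all scaled links so finely that they contribute less than $\eta/2$.

The resulting chain lies in $E_n$. By (7) and the same replacement argument, the integral of $\zeta\,d\zeta^T$ along its polygon is $(n-j)B$ plus a fixed matrix. This integral differs from $\sum_i x_i(x_{i+1}-x_i)^T$ by a matrix of norm at most half the energy. □

## 3. Condition (S)

We say that $\omega$ satisfies *condition* (S) if the following holds:

*For every $\pi\in Sol(\omega)$ and all $(u,v),(u^*,v^*)\in\Lambda(\pi,\omega)$, the set $(u-u^*)(\operatorname{supp}\mu)$ has Lebesgue measure zero.*

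**Remark 3.1.** The condition is symmetric in the marginals, because $(u-u^*)(\operatorname{supp}\mu)=(v^*-v)(\operatorname{supp}\nu)$. It holds for all continuous data if one support is countable. It also holds if the multipliers of each solution are unique on the supports up to additive constants. Criteria for such uniqueness are given in [14].

**Remark 3.2.** Sard-type properties of differences of dual solutions have been used in weak KAM theory to study the Mather quotient and the stability of Aubry sets; see Fathi, Figalli and Rifford [5] and Bernard [3]. We borrow this point of view.

Call a set *rectifiably connected* if any two of its points are joined by a Lipschitz curve in the set. By a *$C^2$ surface* in $R^m$ we mean the image of any $C^2$ map $R^2\to R^m$.

**Theorem 3.1.** *Let $X\subset R^m$. Suppose that $c(x,y)$ and $D((x,y),z')$ extend to $x\in R^m$ so that they and their $x$-derivatives up to order two are jointly continuous. Suppose also that $\operatorname{supp}\mu$ is a countable union of sets, each of which is rectifiably connected or contained in a $C^2$ surface. Then* (S) *holds. In particular, for such data and $m\le2$, it holds for all $\mu$ and $\nu$.*

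*Proof.* Fix $\pi\in Sol(\omega)$ and two multipliers. The cost $g=g_\pi$ has an extension of the same regularity. Define locally Lipschitz functions on $R^m$ by

$$U(x)=\min_y\,[g(x,y)-v(y)],\qquad U^*(x)=\min_y\,[g(x,y)-v^*(y)].$$

For $x\in\operatorname{supp}\mu$, choose $y_x$ with $(x,y_x)\in\operatorname{supp}\pi$. Then $U(x)=u(x)$ and $U^*(x)=u^*(x)$. Moreover,

$$x\text{ minimizes both }g(\cdot,y_x)-U\text{ and }g(\cdot,y_x)-U^*.\tag{9}$$

It suffices to show that $U-U^*$ maps each of the given sets to a null set.

1) Let $\gamma$ be a Lipschitz curve in $\operatorname{supp}\mu$. By (9), for almost every $s$ the derivatives of $U\circ\gamma$ and $U^*\circ\gamma$ both equal $\langle\nabla_xg(\gamma(s),y_{\gamma(s)}),\gamma'(s)\rangle$. Thus $U-U^*$ is constant on each rectifiably connected subset of $\operatorname{supp}\mu$.

2) Let $\Phi:R^2\to R^m$ be of class $C^2$, and fix a closed disc. For large $K$, all the functions

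$$\xi\mapsto \tfrac K2|\xi|^2-g(\Phi(\xi),y),\qquad y\in Y,$$

are convex on the disc. Hence $h=\frac K2|\cdot|^2-U\circ\Phi$ and $h^*=\frac K2|\cdot|^2-U^*\circ\Phi$ are convex and Lipschitz there. Extend them to finite convex functions on $R^2$. Their Moreau envelopes

$$e(\zeta)=\min_\xi\big[h(\xi)+\tfrac12|\zeta-\xi|^2\big],\qquad e^*(\zeta)=\min_\xi\big[h^*(\xi)+\tfrac12|\zeta-\xi|^2\big]$$

have Lipschitz gradients.

Let $\xi$ be an interior point of the disc with $\Phi(\xi)\in\operatorname{supp}\mu$. By (9), $h$ and $h^*$ have a common subgradient $p$ at $\xi$. For $\zeta=\xi+p$, both minima above are attained at $\xi$. Therefore

$$\nabla e(\zeta)=\nabla e^*(\zeta)=p,\qquad (e^*-e)(\zeta)=(U-U^*)(\Phi(\xi)).$$

Thus $(U-U^*)(\Phi(\xi))$ is a critical value of $e^*-e$. By Bates's version of Sard's theorem [2], the critical values of a real function on $R^2$ with Lipschitz gradient form a null set. Exhausting $R^2$ by countably many discs finishes the proof. □

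## 4. Directional differentiability of the function $\varphi(\cdot)$

**Theorem 4.1.** *If $\omega$ satisfies* (S), *then $\varphi$ is directionally differentiable at $\omega$ in every admissible direction $\omega^0$, and*

$$\varphi'(\omega;\omega^0)=\min_{\pi\in Sol(\omega)}\ \max_{(u,v)\in\Lambda(\pi,\omega)}\Big[f(\pi,c^0,D^0)+\int u\,d\mu^0+\int v\,d\nu^0\Big].\tag{10}$$

*Proof.* 1) By Lemma 2.3, $\varphi^+(\omega;\omega^0)$ is at most the inner maximum in (10), for each $\pi\in Sol(\omega)$.

2) For the reverse estimate we use derivatives at positive parameter values, as in integral envelope theorems [10]. The function $h(t)=\varphi(\omega+t\omega^0)$ is Lipschitz on $[0,t_0]$, so its difference quotients at zero are averages of $h'$. Hence there are differentiability points $t_k\downarrow0$ with

$$\limsup_k h'(t_k)\le\varphi^-(\omega;\omega^0).$$

Put $\omega_k=\omega+t_k\omega^0$ and choose $\pi_k\in Sol(\omega_k)$. The direction $-\omega^0$ is admissible at $\omega_k$. Lemma 2.3, applied in this direction, gives a normalized pair $(u_k,v_k)\in\Lambda(\pi_k,\omega_k)$ such that

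$$h'(t_k)\ge f(\pi_k,c^0,D^0)+L(u_k,v_k).\tag{11}$$

Pass to a subsequence along which $\pi_k$ converges weakly to some $\pi$. Continuity of $h$ and of the objective shows that $\pi\in Sol(\omega)$. The linearized costs

$$g_k=c+t_kc^0+\int(D+t_kD^0)(\cdot,z')\,d\pi_k(z')$$

are equicontinuous and converge pointwise, hence uniformly, to $g_\pi$. By Lemma 2.2 we may assume that $(u_k,v_k)\to(u^*,v^*)\in\Lambda(\pi,\omega)$.

By (S) and Lemma 2.4, the pair $(u^*,v^*)$ maximizes $L$ over $\Lambda(\pi,\omega)$. Taking limits in (11) gives

$$\varphi^-(\omega;\omega^0)\ge f(\pi,c^0,D^0)+\max_{\Lambda(\pi,\omega)}L.$$

Together with 1), this proves (10), with the minimum attained at $\pi$. □

For finite $X$ and $Y$, condition (S) is automatic, and we recover the discrete formula of [12]. For Problem (1), condition (G) of [15] would require

$$\liminf_{k\to\infty}\frac1{t_k}\iint D\,d(\pi_k-\pi)\,d(\pi_k-\pi)\ge0\tag{12}$$

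whenever $t_k\downarrow0$ and $\pi_k\in Sol(\omega+t_k\omega^0)$ converge weakly to $\pi\in Sol(\omega)$. In the following example (12) fails, solutions are not isolated, and multipliers are not unique up to constants.

**Example 4.1.** Let $X=Y\subset R^2$ consist of the unit circle and its center, and let $\varsigma$ be the uniform probability measure on the circle. Consider (2) with

$$\mu=\nu=\tfrac12(\delta_0+\varsigma),\qquad \omega^0=(0,0,\delta_0-\varsigma,0).$$

The solutions are the couplings induced by orthogonal maps. For the identity coupling $\pi$,

$$g_\pi(x,y)=2|x-y|^2+2(|x|^2-|y|^2)^2.$$

Its multipliers are the pairs $(u,-u)$ where $u$ is constant on the circle and $u(0)$ differs from that constant by at most $4$. By symmetry and Theorems 3.1 and 4.1, $\varphi'(\omega;\omega^0)=4$.

Applying an orthogonal map to $y$ preserves solutions of the perturbed problems. We can therefore choose $t_k\downarrow0$ and solutions $\pi_k\to\pi$. After a rotation through the angle $t_k^{1/4}$ where necessary, $\int g_\pi\,d\pi_k$ is at least a positive multiple of $t_k^{1/2}$. On the other hand,

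$$\int g_\pi\,d\pi_k+\frac12\iint D\,d(\pi_k-\pi)\,d(\pi_k-\pi)=\varphi(\omega+t_k\omega^0)=O(t_k).$$

Thus the lower limit in (12) is $-\infty$.

## 5. Failure of directional differentiability in dimension three

**Theorem 5.1.** *There are compactly supported probability measures $\mu,\nu$ on $R^3$ and a signed measure $\mu^0$ with four atoms that have the following properties. Problem* (2) *has a unique solution, $\mu+t\mu^0$ is a probability measure for small $t\geq 0$, and*

$$\liminf_{t\downarrow0}\frac{GW(\mu+t\mu^0,\nu)-GW(\mu,\nu)}t<\limsup_{t\downarrow0}\frac{GW(\mu+t\mu^0,\nu)-GW(\mu,\nu)}t.$$

The measures will have three parts. Heavy atoms fix the overall alignment. A small part near the origin supplies almost optimal couplings that slightly skew the linearized cost. The third part lies on the arcs of Section 2, whose growing area turns a skew of order $1/n$ into a fixed saving per unit of transported mass.

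*Proof.* **1) Reduction.** Put

$$d(x,y)=|x-y|^2+(|x|^2-|y|^2)^2,\qquad M(\pi)=\int xy^T\,d\pi-\tfrac14\mathrm{Id},$$

$$J(\pi)=\int d\,d\pi-4|M(\pi)|^2.$$

If both marginals have mean zero, then

$$\iint|x-x'|^2|y-y'|^2\,d\pi\,d\pi=2\int|x|^2|y|^2d\pi+2\int|x|^2d\mu\int|y|^2d\nu+4\Big|\int xy^Td\pi\Big|^2.$$

Hence the objective in (2) equals $2J(\pi)$ plus a polynomial in the moments of the marginals. Our measures $\mu_t=\mu+t\mu^0$ and $\nu$ will have mean zero. It therefore suffices to study

$$\psi(t)=\min_{\pi\in\Pi(\mu_t,\nu)}J(\pi).$$

As in [17], we linearize the concave term with an auxiliary matrix $H$:

$$\tfrac1{16}|H|^2+\int d\,d\pi-\langle H,M(\pi)\rangle=J(\pi)+\tfrac1{16}|H-8M(\pi)|^2.\tag{13}$$

We also write $d_H(x,y)=d(x,y)-x^TH(y-x)$.

**2) The fixed data.** Take ten points of $R^3$ on which no nonzero polynomial of degree at most two vanishes identically. Give them distinct positive weights of sum one, so that their barycenter is none of the points. After an affine change of variables we obtain a probability measure $\lambda_*$ with mean zero and second moment matrix $\frac14\mathrm{Id}$. Its atoms are nonzero, and we call them *anchors*.

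Put $\kappa=1/(25C_1)$. Choose $\eta>0$ and $R\in(0,1)$ so small that

$$\ell_1:=(1+256R^2)(\ell+\eta)-8\kappa|B_{12}|<\ell.\tag{14}$$

Move the construction of Section 2 by $x\mapsto R(x+6e_1)$. We keep the symbols $Q,a,b,\Gamma_n,E_n,I_n$ for the moved objects, while $\ell$ and $B$ keep their values. Lemma 2.5(a) is unchanged, the infimal energy becomes $R^2\ell$, and $|x|\le8R$ on $Q$.

Let $Z$ be the closed ball of radius $R$ about the origin. Call $Z$, $Q$, $-Q$ and the individual anchors *regions*. We take $R$ small enough that distinct regions are at distance at least $5R$.

All our measures will be supported in the union of the regions. So all matrices $8M(\pi)$ lie in a fixed closed ball $\mathcal B$ about zero, to which we restrict $H$. Fix $0<\rho_0\le\min\{1/11,1/C_1\}$ such that

$$d_H(x,y)>14R^2\quad\text{if }|H|\le\rho_0\text{ and }x,y\text{ lie in distinct regions.}\tag{15}$$

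From now on, constants $C$ and $O(\cdot)$ depend only on these fixed data.

On $\Pi(\lambda_*,\lambda_*)$, the function $2J$ equals the objective in (2), since both vanish at the identity coupling. Any coupling at which that objective vanishes is induced by a weight-preserving bijection, so it is the identity. By (13), the continuous function

$$F_*(H)=\tfrac1{16}|H|^2+V(d_H;\lambda_*,\lambda_*)$$

is therefore positive for $H\ne0$.

**3) The measures.** Let $n_1$ be a sufficiently large integer. Given $n_k$, choose a chain $x^k_0=a,\dots,x^k_{N_k}=b$ in $E_{n_k}$ by Lemma 2.5(b), and put

$$\theta_k=\frac\kappa{n_k},\qquad t_k=\frac{\theta_k^4}{2N_k},\qquad \varepsilon_k=\theta_kt_k.$$

Then choose $n_{k+1}$ so large that $\theta_{k+1}\le\varepsilon_k$. Define the $k$-th *layer*

$$\lambda_k=t_k\sum_{i=1}^{N_k}\big(\delta_{x_i^k}+\delta_{-x_i^k}\big).$$

It has mass $\theta_k^4$, and the layers with index at least $k$ have total mass at most $2\theta_k^4$.

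Next define $\xi_k\in[2\theta_k^2,3\theta_k^2]$ and $\tau_k$ by

$$2\xi_k-4\xi_k^2-4\theta_k^2=\varepsilon_k,\qquad \tau_k=\frac{\xi_k-\xi_{k+1}}{\theta_k-\theta_{k+1}}.\tag{16}$$

For large $n_1$ this is possible, and $\theta_k\le\tau_k\le4\theta_k$. In particular, the $\tau_k$ are positive and strictly decreasing. With $p=\frac R2e_1$ and $q_k^\pm=\frac R2(\tau_k,\pm1,0)$, set

$$\gamma_0=\sum_{k\ge1}\frac{\theta_k-\theta_{k+1}}{R^2}\sum_{\pm}\big(\delta_{(p,q_k^\pm)}+\delta_{(-p,-q_k^\pm)}\big).$$

This measure lives on $Z\times Z$ and has mass $4\theta_1/R^2$. Its marginals $\mu_Z,\nu_Z$ have zero first moments, and $\int xy^Td\gamma_0$ is a multiple of $e_1e_1^T$.

Let $\lambda=\lambda_A+\sum_k\lambda_k$, where $\lambda_A$ is a measure on the anchors, and put

$$\pi_0=(\mathrm{id},\mathrm{id})_\#\lambda+\gamma_0,\qquad\mu=\lambda+\mu_Z,\qquad\nu=\lambda+\nu_Z.$$

At the anchors, the vectors $(1,x,xx^T)$ form a basis of the ten-dimensional space of moments of degree at most two. Since $\int xy^Td\gamma_0$ is symmetric, we can choose $\lambda_A$ so that $\pi_0$ has mass one, centered marginals, and $M(\pi_0)=0$. Moreover $\|\lambda_A-\lambda_*\|\le C\theta_1$, so $\lambda_A$ is positive.

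Finally take

$$\mu^0=\delta_a+\delta_{-a}-\delta_b-\delta_{-b}.$$

Because of the first layer, $\mu_t$ is a centered probability measure for $0\le t\le t_1$.

Put $\psi_0=J(\pi_0)=\int d\,d\gamma_0$. Let $F_t(H)$ be the minimum of (13) over $\Pi(\mu_t,\nu)$, so that $\psi(t)=\min_{H\in\mathcal B}F_t(H)$. Using $M(\pi_0)=0$, we get

$$F_t(H)=\tfrac1{16}|H|^2+V(d_H;\mu_t,\nu)+\int x^TH(y-x)\,d\gamma_0-t\int x^THx\,d\mu^0.\tag{17}$$

**4) Couplings inside $Z$.** The measure $\mu_Z$ has only the atoms $\pm p$. Thus any coupling $\gamma$ of $\mu_Z,\nu_Z$ is obtained from $\gamma_0$ by reassigning a fraction of each target atom to the opposite source. It follows that

$$\int xy^Td(\gamma-\gamma_0)=-e_1w^T,\qquad\int d\,d(\gamma-\gamma_0)=2w_1,\tag{18}$$

where

$$w=\sum_j(\theta_j-\theta_{j+1})\big[\alpha_j(\tau_j,1,0)+\beta_j(\tau_j,-1,0)\big],\qquad\alpha_j,\beta_j\in[0,1].$$

Here $\alpha_j$ is the mean of the fractions for $q_j^+$ and $-q_j^+$, and $\beta_j$ is defined similarly. Reassigning all the atoms $q_j^+,-q_j^+$ with $j\ge k$ preserves the marginals and gives $w=(\xi_k,\theta_k,0)$. In the same way we can obtain $w=(\xi_k,-\theta_k,0)$.

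Put $e(w)=2w_1-4|w|^2$. By (18) and completion of the square,

$$\tfrac1{16}|H|^2+V(d_H;\mu_Z,\nu_Z)+\int x^TH(y-x)\,d\gamma_0=\psi_0+W(H),\tag{19}$$

where

$$W(H)=\min_\gamma\Big[e(w)+\tfrac1{16}|H+8e_1w^T|^2\Big].$$

For $k\ge1$ let $\rho_k=25\theta_k=1/(C_1n_k)$. We claim that

$$W\ge0,\qquad W(H)\ge\theta_k^2/16\quad\text{if }|H|\ge\rho_k.\tag{20}$$

Let $\xi(\cdot)$ and $\varepsilon(\cdot)$ be the increasing functions on $[0,\theta_1]$ that vanish at zero and interpolate linearly the values $\xi_k$ and $\varepsilon_k$ at the points $\theta_k$. For a prescribed $|w_2|$, the smallest $w_1$ is obtained by using the smallest slopes $\tau_j$ first. Hence

$$\xi(|w_2|)\le w_1\le2\xi_1\le\tfrac18.$$

The function $e$ is concave, and increasing in $w_1$ on this range. So (16) gives $e(w)\ge\varepsilon(|w_2|)\ge0$.

Suppose that $|w|\ge3\theta_k$. If $|w_2|\ge2\theta_k$, then $k\ge2$ and

$$e(w)\ge\varepsilon(2\theta_k)\ge\varepsilon_{k-1}\theta_k\ge\theta_k^2.$$

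Otherwise $w_1>2\theta_k>|w_2|$, and $e(w)\ge2w_1-8w_1^2\ge w_1\ge\theta_k^2$.

If instead $|w|<3\theta_k$ and $|H|\ge\rho_k$, then $|H+8e_1w^T|\ge\theta_k$. This proves (20).

**5) A lower estimate.** Put $n_0=1$. Let $k\ge1$, $|H|\le\rho_{k-1}$ and $0\le t\le t_1$, with $t=0$ if $k=1$. We show that

$$F_t(H)\ge\psi_0+W(H)+t\big(2R^2\ell-Cn_{k-1}|H|\big)-C\theta_k^4.\tag{21}$$

In both marginals, move all layers with index at least $k$ to one anchor. By Lemma 2.1, this changes the transport value in (17) by at most $C\theta_k^4$. The new marginals are supported on the anchors, $Z$ and $\pm E_n$, where $n=n_{k-1}$. We construct a feasible pair for $d_H$ on this set.

For $x\in E_n$, let $U(x)$ be the infimal energy of chains from $a$ to $x$ in $\bigcup_jE_j$. Then

$$U(a)=0,\quad U(b)=R^2\ell,\quad0\le U\le3R^2,\quad U(y)-U(x)\le|x-y|^2.$$

Let $\Phi(x)=\int_a^x\zeta^TH\,d\zeta$, the integral being taken along $\Gamma_n$. Then

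$$\Phi(y)-\Phi(x)=x^TH(y-x)+\langle H,I_n(x,y)\rangle.\tag{22}$$

Put $\vartheta=C_1n|H|\le1$, and define $u=\Phi-(1-\vartheta)U$ and $v=-u$ on $E_n$. By (22) and Lemma 2.5(a),

$$u(x)+v(y)\le-x^TH(y-x)+|x-y|^2\le d_H(x,y)\qquad(x,y\in E_n).$$

Also $|\Phi|\le11R^2|H|+3R^2\le4R^2$, so $|u|,|v|\le7R^2$.

Extend $u,v$ evenly to $-E_n$, noting that $d_H(-x,-y)=d_H(x,y)$. Set them equal to zero at the anchors. On $Z$, use a normalized optimal pair for $d_H$ and $\mu_Z,\nu_Z$. Since $|d_H|\le6R^2$ on $Z\times Z$, this pair has $u\le0$ and $v\le6R^2$. By (15), feasibility holds strictly between distinct regions.

The common part of the marginals contributes zero to the dual objective. So the dual objective equals

$$V(d_H;\mu_Z,\nu_Z)+2t\big[(1-\vartheta)R^2\ell-\Phi(b)\big].$$

By (22), $|\Phi(b)|\le Cn|H|$. Weak duality, (17) and (19) now give (21).

**6) The unperturbed problem.** If $\rho_k\le|H|\le\rho_{k-1}$, then (20) and (21) give

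$$F_0(H)-\psi_0\ge\theta_k^2/16-C\theta_k^4.$$

On $\mathcal B$ we have $|F_0-\psi_0-F_*|\le C\theta_1$, and $F_*$ is bounded away from zero where $|H|\ge\rho_0$. For $n_1$ large enough we therefore have, for every $k\ge1$,

$$F_0(H)\ge\psi_0+\theta_k^2/32\qquad(H\in\mathcal B,\ |H|\ge\rho_k).\tag{23}$$

Let $\pi$ minimize $J$ over $\Pi(\mu,\nu)$. Then $F_0(8M(\pi))\le J(\pi)\le\psi_0$. By (23), $M(\pi)=0$, and hence $\int d\,d\pi\le\psi_0$.

Consider the pair that is zero outside $Z$ and is a normalized optimal pair for $d,\mu_Z,\nu_Z$ on $Z$. Its dual value is $\psi_0$, by (18). It is feasible for $d$, with strict inequality unless $x=y$ or $x,y\in Z$. Thus $\pi$ is the identity coupling outside $Z$. Inside $Z$ it has $w_1=0$, so no mass is reassigned. Therefore $\pi=\pi_0$ is the unique solution, and $\psi(0)=\psi_0$.

**7) The upper limit.** Take $t=\theta_k^3$ with $k$ large. Since $|F_t-F_0|\le Ct$ on $\mathcal B$, inequality (23) gives

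$$F_t(H)\ge\psi_0+2R^2\ell\,t\qquad\text{if }|H|\ge\rho_k.$$

If $|H|\le\rho_k$, then $n_{k-1}|H|\le25\kappa\theta_k/\theta_{k-1}\to0$. So (20) and (21) give, uniformly in such $H$,

$$F_t(H)\ge\psi_0+t\,(2R^2\ell-o(1)).$$

Consequently,

$$\limsup_{t\downarrow0}\frac{\psi(t)-\psi(0)}t\ge2R^2\ell.\tag{24}$$

**8) The lower limit.** Take $t=t_k$ and write $x_i=x_i^k$. Modify $\pi_0$ in two ways. First, replace $\gamma_0$ by the coupling with $w=(\xi_k,\pm\theta_k,0)$, choosing the sign opposite to that of $B_{12}$. Second, replace the identity coupling of $\lambda_k$ by

$$t_k\sum_{i=0}^{N_k-1}\big(\delta_{(x_i,x_{i+1})}+\delta_{(-x_i,-x_{i+1})}\big).$$

The result is a coupling $\pi\in\Pi(\mu_{t_k},\nu)$ with $M(\pi)=-e_1w^T+2t_kA_k$. Here, by summation by parts and Lemma 2.5(b),

$$A_k=\sum_i(x_i-x_{i+1})x_{i+1}^T=\sum_ix_i(x_{i+1}-x_i)^T+aa^T-bb^T=n_kR^2B+O(1).$$

On $Q\times Q$ we have $d(x,y)\le(1+256R^2)|x-y|^2$. Expand $J(\pi)$, use $e(w)=\varepsilon_k$, and drop the term $-16t_k^2|A_k|^2$. This gives

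$$\frac{\psi(t_k)-\psi(0)}{t_k}\le\frac{\varepsilon_k}{t_k}+2R^2(1+256R^2)(\ell+\eta)+16\,e_1^TA_kw.$$

We have $\varepsilon_k/t_k\to0$, $n_k\theta_k=\kappa$ and $n_k\xi_k\to0$. Hence $e_1^TA_kw\to-\kappa R^2|B_{12}|$, and (14) yields

$$\liminf_{t\downarrow0}\frac{\psi(t)-\psi(0)}t\le2R^2\ell_1<2R^2\ell.$$

Comparison with (24) proves the theorem. □

**Corollary 5.1.** *For positive integers $m,m'$, the following statements are equivalent.*

(i) *For all compactly supported probability measures $\mu,\mu'$ on $R^m$ and $\nu,\nu'$ on $R^{m'}$, the function*

$$t\mapsto GW\big((1-t)\mu+t\mu',\ (1-t)\nu+t\nu'\big)$$

*has a right derivative at $t=0$.*

(ii) $\min\{m,m'\}\le2$.

*When they hold, the derivative is given by* (10), *with $X,Y$ any compact sets containing the respective supports.*

*Proof.* The kernel in (2) is a polynomial. Thus (ii) implies (i) and the formula, by Remark 3.1 and Theorems 3.1 and 4.1. If $m,m'\ge3$, embed the measures of Theorem 5.1 isometrically and take $\mu'=\mu+t_1\mu^0$, $\nu'=\nu$. Then (i) fails. □
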